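# A Threshold Proof that the Giang–Shenoy Transformation Is Congruent and Least Coarse

Claude

*Autonomous unpublished manuscript*

## Abstract

Giang and Shenoy defined a transformation from probabilities to Spohnian disbelief functions. They proved that it never disbelieves a more probable proposition more strongly, and that no transformation with this property distinguishes more levels of disbelief. We give a short direct proof. The degree that their transformation assigns to a proposition is the number of certain thresholds that exceed its probability, which makes the first claim immediate. The second follows by comparing adjacent worlds. We also give short proofs of their theorems on the reverse transformation and on conditioning.

## 1 Introduction

Spohn's theory [8] grades disbelief by integers. Let $\Omega$ be a set of $n$ possible worlds, and call its nonempty subsets *propositions*. A *disbelief function* is a map $\delta:\Omega\to\{0,1,2,\ldots\}$, normalized, extended to propositions, and conditioned as follows.

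S1 $\quad\min_{\omega\in\Omega}\delta(\omega)=0$.

S2 $\quad\delta(A)=\min_{\omega\in A}\delta(\omega)$.

S3 $\quad\delta(\omega|A)=\delta(\omega)-\delta(A)$ for $\omega\in A$.

A probability function $p$ extends to propositions by addition instead. We allow ties and zero probabilities throughout.

A familiar way to pass from $p$ to $\delta$ is the $\epsilon$-rule [1], which counts how many of the thresholds $\epsilon,\epsilon^2,\ldots$ are at least $p(\omega)$. Giang and Shenoy [3] pointed out that this can reverse the order of two propositions.

**Example** (from [3]): Let $p=(0.5185,\,0.2308,\,0.1538,\,0.0969)$ and $\epsilon=0.2$. The four worlds receive degrees $0,0,1,1$. Thus $\{\omega_3,\omega_4\}$ is both more probable and more disbelieved than $\{\omega_2\}$.

Their main theorem provides a transformation $T$ that has no such reversals and, subject to that, has as many levels as possible. Their proof rests on two arguments by contradiction. The first, a separate lemma, sorts and concatenates the level sets of a competing transformation and counts the boundaries between them. The second treats single worlds and then general propositions, following the variables of the algorithm that computes $T$.

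We start instead from the cause of the reversal: two worlds lie below the threshold $0.2$, but together they lie above it. We show that $T$ also counts thresholds, and that its thresholds cannot be crossed in this way. The count is then valid for all propositions, so their order is respected automatically.

The ingredients have precedents. Leap indices, and the comparison of a world with all the worlds after it, come from [3]. Equivalence (2) below is essentially the complemented form of Leitgeb's observation that the consequences of a probabilistically stable set are the propositions whose probability reaches a threshold [4, 5]. Flaminio, Godo, Pino Pérez and Subirana [2, Theorems 1 and 2] characterize deductively closed threshold beliefs by the same condition. Leitgeb also shows that stable sets are nested and hence order the worlds; see Mierzewski [6] for an account, and Raidl and Skovgaard-Olsen [7] for a comparison with Spohn's theory. Our contribution is to sum that equivalence over the thresholds to obtain a formula for $T$, and to replace the counting lemma by a comparison of neighbors. None of these earlier results is assumed in the proofs.

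## 2 From Probability to Disbelief

The three definitions below restate those of [3].

**Definition 1 (Ordinal congruence)** *A disbelief function $\delta$ is congruent with $p$ if, for all propositions $A$ and $B$,*
$$p(A)\ge p(B)\quad\Longrightarrow\quad\delta(A)\le\delta(B).$$
*A transformation between probability and disbelief functions, in either direction, is congruent if each input and its output are congruent.*

**Definition 2 (Least coarse)** *A congruent transformation $T$ from probability to disbelief functions is least coarse if, for every congruent transformation $T'$ and every $p$, the function $T(p)$ takes at least as many values as $T'(p)$.*

Given $p$, number the worlds so that the probabilities $p_i=p(\omega_i)$ satisfy $p_1\ge\cdots\ge p_n$.

**Definition 3 (Leap indices and the transformation $T$)** *The set of leap indices is*
$$L=\{\,i<n:\ p_i>p_{i+1}+\cdots+p_n\,\},$$
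*and*
$$T(p)(\omega_j)=|\{\,i\in L:\ i<j\,\}|.\tag{1}$$

Equation (1) is the output of the algorithm in [3, Definition 4], which visits the worlds in order, gives each the value of a counter that starts at $0$, and increments the counter after each leap index. Since $T(p)(\omega_1)=0$, axiom S1 holds.

**Theorem 1 (Giang and Shenoy)** *The transformation $T$ is congruent and least coarse.*

**Proof:**

*Congruence.* Let $\omega_j$ be the first world of a proposition $A$, and let $i\in L$. If $i<j$, then $p(A)\le p_{i+1}+\cdots+p_n<p_i$. If $i\ge j$, then $p(A)\ge p_j\ge p_i$. Hence
$$i<j\iff p(A)<p_i.\tag{2}$$
By S2 and (1), $T(p)(A)=T(p)(\omega_j)$, so
$$T(p)(A)=|\{\,i\in L:\ p(A)<p_i\,\}|.\tag{3}$$
The right side is a non-increasing function of $p(A)$.

*Least coarse.* Let $\delta$ be congruent with $p$. Comparing single worlds gives $\delta(\omega_1)\le\cdots\le\delta(\omega_n)$. If $i<n$ is not a leap index, then $\{\omega_{i+1},\ldots,\omega_n\}$ is at least as probable as $\{\omega_i\}$, so
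$$\delta(\omega_{i+1})=\delta(\{\omega_{i+1},\ldots,\omega_n\})\le\delta(\omega_i).\tag{4}$$
Thus $\delta$ rises only at leap indices. Since $T(p)$ rises at every leap index, it takes at least as many values. ∎

Formula (3) also shows that $T(p)$ does not depend on how tied worlds are numbered. The proof yields a description of all the congruent functions as well.

**Corollary 1** *The disbelief functions congruent with $p$ are exactly those of the form*
$$\delta(\omega_j)=\sum_{i\in L,\ i<j}c_i$$
*with non-negative integers $c_i$. Among them, only $T(p)$ has the set of values $\{0,1,\ldots,|L|\}$.*

**Proof:** A congruent $\delta$ starts at $0$, never falls, and rises only at leap indices, so it has this form. Conversely, for $\delta$ of this form, (2) gives $\delta(A)=\sum_{i\in L,\ p(A)<p_i}c_i$, which is non-increasing in $p(A)$. The values are $0,1,\ldots,|L|$ exactly when every $c_i$ is $1$. ∎

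**Example:** For the distribution in Section 1, $L=\{1,3\}$, and (3) reads as follows.

| Probability of $A$ | $T(p)(A)$ |
|---|---|
| $p(A)\ge 0.5185$ | 0 |
| $0.1538\le p(A)<0.5185$ | 1 |
| $p(A)<0.1538$ | 2 |

The propositions $\{\omega_2\}$ and $\{\omega_3,\omega_4\}$, which the $\epsilon$-rule reversed, now both have degree $1$.

## 3 From Disbelief to Probability

The proof of the main theorem is complete. This section and the next treat the other two theorems of [3].

**Definition 4 (The transformation $S$)** *Let $\delta$ have largest value $s$, and let $k_i$ be the number of worlds of degree $i$. The function $S(\delta)$ gives each world of degree $i$ the probability*
$$q_i=\frac{Z}{(k_0+1)\cdots(k_i+1)},$$
*where $Z>0$ makes the total probability $1$.*

**Theorem 2 (Giang and Shenoy)** *The transformation $S$ is congruent.*

**Proof:** Put $p=S(\delta)$, and note that $k_jq_j=q_{j-1}-q_j$ for $1\le j\le s$. If $\delta(A)=i<\delta(B)$, then $A$ contains a world of degree $i$, and every world of $B$ has a larger degree. Therefore
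$$p(B)\le\sum_{j=i+1}^{s}k_jq_j=q_i-q_s<q_i\le p(A).$$
This is the contrapositive of the condition in Definition 1. ∎

## 4 Transformations and Conditioning

After conditioning on a proposition $A$, we regard both kinds of function as defined on the smaller space $A$.

**Definition 5 (Densification)** *The function $D(\delta)$ is obtained by closing up the empty levels of $\delta$. That is, $D(\delta)(\omega)$ is the number of distinct values of $\delta$ that are smaller than $\delta(\omega)$.*

**Theorem 3 (Giang and Shenoy)** *For every disbelief function $\delta$ and proposition $A$,*
$$T\big(S(\delta)(\cdot|A)\big)=D\big(\delta(\cdot|A)\big).$$

**Proof:** Put $p'=S(\delta)(\cdot|A)$ and $\delta'=\delta(\cdot|A)$. On subsets of $A$, conditioning multiplies probabilities by a positive constant and subtracts a constant from degrees. So $\delta'$ is congruent with $p'$ by Theorem 2.

List the worlds of $A$ by non-increasing probability. By the second part of the proof of Theorem 1, $\delta'$ never falls and rises only at leap indices of $p'$. It does rise at each leap index $i$, because $p'_i>p'_{i+1}$ there, whereas worlds of equal degree have equal probability by Definition 4. Hence $D(\delta')$ starts at $0$, rises by $1$ at each leap index, and is otherwise constant. By (1), it equals $T(p')$. ∎

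## 5 Summary and Conclusion

The main theorem of Giang and Shenoy follows from formula (3) and inequality (4). The formula expresses the degree of a proposition through its probability alone, so congruence needs no argument about pairs of propositions. The inequality shows where any competing function can rise, so its level sets need not be constructed, rearranged or counted. The proof uses one fixed ordering of the worlds, no auxiliary lemma and no argument by contradiction.

Formula (3) also explains how $T$ repairs the $\epsilon$-rule. Both count thresholds, but each threshold of $T$ exceeds the total probability of the worlds below it.
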